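\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}
\floatname{algorithm}{Procedure}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\DG}{\mathsf{DG}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\CD}{\mathrm{CD}}

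\begin{document}
\title{\bf Gaussian Causal Discovery with Feedback\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear structural equation model describes a random vector as the solution of $X=BX+\eta$, where the support of $B$ is a causal graph. When the graph has directed cycles, the efficient methods known to find its edges need interventions or non-Gaussian errors. We give a polynomial-time algorithm for observational data with Gaussian errors of arbitrary unknown variances. Consider a random directed graph on $n$ nodes with average degree between $C\log n$ and $cn/\log^2n$, whose standardized coefficients have comparable sizes and random signs. The algorithm finds every edge and its direction from $4n$ samples, and it estimates the coefficients consistently. The range of degrees is optimal up to a constant at the lower end and a factor $\log^2n$ at the upper end. Below degree $n^{1/2-\varepsilon}$ we recover the model from its covariance matrix for every choice of coefficients with loop gains less than one, without assuming faithfulness.
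\end{abstract}

\section{Introduction}

Linear structural equation models are a standard way to express causal relations in economics, biology and machine learning~\cite{SGS,Ni}. An observed vector $X\in\R^n$ is modeled as the solution of
\begin{equation}\label{eq:sem}X=BX+\eta,\end{equation}
where the \emph{errors} $\eta_1,\ldots,\eta_n$ are independent and $B$ is an unknown matrix with zero diagonal. The \emph{causal graph} has an edge $i\to k$ whenever $B_{ki}\ne0$, and \emph{causal discovery} is the task of finding this graph from samples of $X$. Most of the theory assumes that the graph is acyclic. Markets, gene networks and recurrent neural circuits all contain feedback, however, and a random directed graph of logarithmic degree is already strongly connected. This paper concerns the most classical version of the problem with feedback: can the graph and its coefficients be learned efficiently when the errors are Gaussian, their variances are unknown, and no intervention is available?

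\paragraph{Previous work.}
For acyclic graphs, conditional independence tests give the Markov equivalence class under the faithfulness assumption~\cite{SGS}, and equal error variances identify the graph itself~\cite{PB}. Richardson~\cite{Ric} extended the first approach to cyclic graphs. Inside a strongly connected component, however, two parents of a common child are never $d$-separated, so his algorithm treats them as adjacent and does not resolve the edges. The edges can be found from interventions~\cite{HEH}. If the errors are non-Gaussian, independent component analysis (ICA) finds the equations in \eqref{eq:sem} up to their order~\cite{LSRH}. Recent computational and statistical guarantees for cyclic models also assume non-Gaussian errors~\cite{MPM,OHP}.

In the Gaussian case, Ghassami et al.~\cite{GYKZ} characterize the graphs that generate the same distributions. They, Am\'endola et al.~\cite{ADDOW}, Yi and Lee~\cite{YL}, and Khorasani et al.~\cite{KNSK} search for a graph by optimizing a nonconvex score. None of these searches is known to reach the optimum in polynomial time. Closest to our setting, Pernice and Rotter~\cite{PR} and Schiefer et al.~\cite{Sch} observed in simulations that sparse random recurrent networks can be reconstructed from their covariances, by a local search for a sparse factor of the inverse covariance matrix. Even for a known graph the coefficients pose a problem. For instance, the half-trek criterion~\cite{FDD} solves for one node at a time, and in a strongly connected graph it has no node to start from.

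\paragraph{Our contribution.}
We answer the question positively for typical graphs at nearly every density where an answer is possible. To our knowledge this is the first polynomial-time guarantee for recovering the edges and coefficients of typical cyclic graphs from Gaussian observations. Cycles of all lengths are allowed, including reciprocal edges, and nothing is assumed about the error variances or the condition number of the covariance matrix.

We use two procedures. The first applies up to degree $n^{1/2-\varepsilon}$, where the inverse covariance matrix is sparse, and it works for all nonzero coefficients at once. The second applies to any graph with comparable degrees in which two nodes share only a small fraction of their neighbors, provided that the coefficients have random signs. It reaches degree $n/\log^2n$. Above degree $2\sqrt{n\log n}$ a random graph implies no conditional independence at all, yet we read the direction of every edge off a single matrix product.

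\paragraph{Notation.}
Let $[n]=\{1,\ldots,n\}$. The parents and children of node $k$ are $\pa(k)$ and $\ch(k)$. Its neighbors are $\nb(k)=\pa(k)\cup\ch(k)$, and its \emph{family} is $F_k=\pa(k)\cup\{k\}$. We write $i\not\sim j$ when $i\neq j$ and $i\notin\nb(j)$. The \emph{gain} of a directed cycle is the absolute value of the product of its coefficients. For a matrix $M$, the operator, Frobenius and entrywise supremum norms are $\|M\|$, $|M|_F$ and $|M|_\infty$. Its $i$th column is $M_{\cdot i}$, its diagonal part is $\diag(M)$, and $M(I\times J)$ is a submatrix. The entrywise product is $\circ$, and $\soft_\tau(x)=\sgn(x)\max(|x|-\tau,0)$.

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the parameter $\kappa$ introduced below, and $x\asymp y$ if $x\lesssim y\lesssim x$. For a random variable, $Y\prec y$ means that for each $r$ there is $C=C(r,\kappa)$ such that $\prob(Y>Cy)\le n^{-r}$ for large $n$. These bounds are uniform in all indices, so they survive a maximum over polynomially many of them.

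\section{Statistical Model}

Let $\eta\sim\mathcal N(0,\Omega)$ with $\Omega=\diag(\omega_1^2,\ldots,\omega_n^2)$ and $\omega_i>0$, and let $I-B$ be invertible. We observe $N$ independent copies of $X\sim\mathcal N(0,\Sigma)$, where
\[\Theta=\Sigma^{-1}=(I-B)^\top\Omega^{-1}(I-B).\]
The \emph{standardized coefficients} $W_{ki}=B_{ki}\omega_i/\omega_k$ do not depend on the units of measurement. They have the same support, signs and cycle gains as $B$. Let $D=\diag(D_1,\ldots,D_n)$ with $D_i=(1+|W_{\cdot i}|_2^2)^{-1/2}$, and put
\[V=WD,\qquad A=D-V.\]
The columns of $A$ are unit vectors, and $A\diag(\Theta)^{1/2}=\Omega^{-1/2}(I-B)$. Rescaling $\Theta$ to have unit diagonal therefore gives
\begin{equation}\label{eq:R}R=A^\top A=D^2-DV-V^\top D+V^\top V.\end{equation}
It suffices to recover $A$, because
\begin{equation}\label{eq:back}W_{ki}=-A_{ki}/A_{ii}\quad(k\ne i),\qquad\omega_i=A_{ii}^{-1}\Theta_{ii}^{-1/2}.\end{equation}
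We denote the $k$th rows of $A$ and $V$ by $a_k$ and $v_k$. Their supports are $F_k$ and $\pa(k)$.

\paragraph{Relation to sparse ICA.}
By \eqref{eq:R} we seek a sparse factor of a Gram matrix, as in ICA with Gaussian sources. Ng et al.~\cite{NZDZ} develop this connection for acyclic graphs. Abrahamsen and Rigollet~\cite{AR} recover a factor with independent Bernoulli--Gaussian entries when the Gram matrix is itself sparse, which here means degree at most of order $\sqrt n$. Procedure~\ref{proc:sparse} uses their median of ratios to compute the entries of a row. Their theorem covers neither arbitrary coefficients nor dense Gram matrices.

\medskip
Every positive definite $\Sigma$ is generated by some complete acyclic graph, so the model has to be restricted. We use the following two ensembles.

\begin{definition}
We write $G\sim\DG(n,d)$ if each of the $n(n-1)$ possible directed edges is present in $G$ independently with probability $d/n$.
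\end{definition}

\begin{definition}
Fix $\kappa\ge4$, a graph $G$ and a number $d$. We write $W\sim\RS(G,d)$ if $W$ has graph $G$, the magnitudes of its nonzero entries are arbitrary fixed numbers in $[\kappa^{-1}d^{-1/2},\kappa d^{-1/2}]$, and their signs $\sigma_{ki}$ are independent and uniform.
\end{definition}

At the scale $d^{-1/2}$ the rows of $W$ have norm of order one. We do not require $\|W\|<1$. If the signs make $I-W$ singular there is no model to learn, and we do not count this as a failure. For all but finitely many common rescalings of the magnitudes it never happens. Our algorithms are given $d$ and $\kappa$, and $n$ is assumed large.

\section{Main result}

Our main theorem states that a linear number of samples determines a typical graph.

\begin{theorem}\label{thm:main}
There exist $c,C>0$, depending only on $\kappa$, such that the following holds. Let
\[C\log n\le d\le\frac{cn}{\log^2n},\]
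let $G\sim\DG(n,d)$ and $W\sim\RS(G,d)$, and let $\Omega$ be arbitrary. There is a polynomial-time algorithm which, given $N\ge4n$ samples, outputs $G$ with probability $1-o(1)$. If $0<\delta<1$ and $N\ge C\delta^{-2}n^2\log n$, then with probability $1-o(1)$ it also outputs $\hat W,\hat\omega$ with
\[|\hat W-W|_F+\max_i|\hat\omega_i/\omega_i-1|\le\delta.\]
\end{theorem}

Each of the two sources of randomness can be removed in turn. When the degree is below $\sqrt n$, the coefficients may be chosen by an adversary who has seen the graph.

\begin{theorem}\label{thm:sparse}
Fix $0<\varepsilon<1/4$ and let $C\log n\le d\le n^{1/2-\varepsilon}$. With probability $1-o(1)$, the graph $G\sim\DG(n,d)$ has the following property. For every model $(B,\Omega)$ with graph $G$, the rows of $\Omega^{-1/2}(I-B)$ can be computed from $\Sigma$, up to order and sign, in $n^{O(1)}d^{O(1/\varepsilon)}$ operations. If every cycle has gain less than one, then so can $B$ and $\Omega$.
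\end{theorem}

Reordering the equations changes the graph without changing $X$. This ambiguity is present for non-Gaussian errors as well~\cite{LSRH}, so on these graphs we obtain from $\Sigma$ everything that ICA obtains from higher moments. The next theorem keeps the random signs and lets the adversary choose the graph.

\begin{theorem}\label{thm:dense}
There exist $c,C>0$, depending only on $\kappa$, such that the following holds. Let $G$ be any directed graph in which $|\pa(k)|\ge d/\kappa$ and $|\nb(k)|\le\kappa d$ for all $k$, and
\[|\nb(i)\cap\nb(j)|+1\le\frac{cd}{\log^2n}\qquad\text{for all }i\ne j.\]
Let $W\sim\RS(G,d)$ and let $\Omega$ be arbitrary. Each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] Given $N\ge4n$ samples, $G$ is recovered in $O(Nn^2)$ operations.
\item[(ii)] Given $N\ge C(n+d^2\log n)$ samples, a polynomial-time algorithm achieves
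\[|\hat W-W|_F+\max_i|\hat\omega_i/\omega_i-1|\le C\sqrt{nd\log n/N}.\]
\item[(iii)] Given $\Sigma$, the same error can be made at most any $\delta>0$ in time polynomial in $n$ and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}

The three theorems are proven in section~\ref{sec:recovery}. Statements with input $\Sigma$ hold for any uncorrelated errors. Finally, the range of degrees in theorem~\ref{thm:main} cannot be enlarged by much. The proof is in appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
Fix $\varepsilon>0$ and let $G\sim\DG(n,d)$. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] If $1\le d\le(\frac12-\varepsilon)\log n$, then for every model on $G$ there is a model with one edge reversed, the same cycle gains, and the same $\Sigma$.
\item[(ii)] If $d\ge(\frac12+\varepsilon)n$, then almost every model on $G$ shares its $\Sigma$ with a continuum of nearby models on $G$.
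\end{enumerate}
\end{proposition}

\section{Algorithm}

We first explain the two procedures when $R$ is known exactly.

\paragraph{Sparse graphs.}
Call a pair of distinct nodes \emph{covered} if it lies in some family, and \emph{clean} if it lies in exactly one. Since $R=\sum_ka_ka_k^\top$, we have $R_{ij}=0$ on uncovered pairs and $R_{ij}=A_{ki}A_{kj}\ne0$ on the clean pairs of $F_k$. Cancellations, which faithfulness is meant to exclude, can occur only on the remaining pairs. If there are few of those, each family is nearly a clique in the support of $R$.

\begin{definition}
A set $U$ with $d/2\le|U|\le2d$ is a \emph{$\rho$-cluster} of an undirected graph if each node in $U$ is adjacent to at least $(1-\rho)|U|$ nodes of $U$, and each node outside $U$ to at most $\rho|U|$.
\end{definition}

We find the clusters from the common neighbors of a few seed nodes, a device from community detection~\cite{AGSS}. We then compute each row by medians and assign the rows to nodes by a maximum weight matching. Ratios with a zero denominator are set to zero.

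\begin{algorithm}[H]
\caption{Recovery by families}\label{proc:sparse}
\begin{algorithmic}[1]
\STATE {\bf input:} $\hat R$, a threshold $\theta\ge0$, and $d,\rho,t$
\STATE $\Gamma\leftarrow$ the graph joining $i\ne j$ when $|\hat R_{ij}|>\theta$
\FOR{each $t$-tuple of nodes whose set $L$ of common neighbors in $\Gamma$ is nonempty}
\STATE $U\leftarrow$ the nodes adjacent to more than half of $L$; keep $U$ if it is a $\rho$-cluster
\ENDFOR
\FOR{each distinct set $U$ that was kept}
\STATE pick $u\in U$ and set $\hat a(u)\leftarrow\big(\med_{j,l\in U}\hat R_{uj}\hat R_{ul}/\hat R_{jl}\big)^{1/2}$
\STATE $\hat a(i)\leftarrow\hat a(u)\med_{j\in U}\hat R_{ij}/\hat R_{uj}$ for $i\in U\setminus\{u\}$, and $\hat a(i)\leftarrow0$ for $i\notin U$
\ENDFOR
\STATE {\bf output:} the matrix $\hat A$ with these rows, ordered to maximize $\prod_k|\hat A_{kk}|$ and signed to have a positive diagonal
\end{algorithmic}
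\end{algorithm}

\paragraph{Dense graphs.}
When $d\gg\sqrt{n\log n}$ there are no clean pairs, and we use the sizes of the entries instead. Off the diagonal, $R$ is the sum of
\[S=-DV-V^\top D\]
and $V^\top V$. The entries of $S$ are of order $d^{-1/2}$ and those of $V^\top V$ are much smaller, so thresholding $R$ approximately isolates $S$. The symmetric matrix $S$ does not show directions, but the small entries do. If $i$ and $j$ are both parents of $k$, then $S_{kj}$ contains the term $-D_kV_{kj}$ and $R_{ji}$ contains the term $V_{kj}V_{ki}$. Their product is $-D_kV_{kj}^2V_{ki}$, whose sign does not depend on $j$. In the sum over $j$ these terms accumulate while the others largely cancel:
\begin{equation}\label{eq:heuristic}\sum_{j\notin\{k,i\}}\soft_\tau(R_{kj})R_{ji}\approx-D_k|v_k|_2^2\,V_{ki}.\end{equation}
The right side involves $V_{ki}$ and not $V_{ik}$. The asymmetry comes from thresholding only one of the two factors.

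Step 1 of the next procedure uses \eqref{eq:heuristic} to find the edges and their signs. Step 2 uses the signs to approximate $A$ in operator norm. Step 3 solves a least squares problem, which turns out to be convex near this approximation. Here $\xi$ is a small constant depending only on $\kappa$, and in the population setting $R^{(1)}=R^{(2)}=R$.

\begin{algorithm}[H]
\caption{Recovery by a thresholded product}\label{proc:dense}
\begin{algorithmic}[1]
\STATE {\bf input:} $R^{(1)},R^{(2)},d$; put $\tau=\sqrt{\xi/d}$
\STATE {\bf Step 1.} $T_{ki}\leftarrow\sum_{j\notin\{k,i\}}\soft_\tau(R^{(1)}_{kj})R^{(2)}_{ji}$ for all $k\ne i$
\STATE $\pa(k)\leftarrow\{i\ne k:|T_{ki}|>\tau\}$ and $\sigma_{ki}\leftarrow-\sgn T_{ki}$
\STATE {\bf Step 2.} $Z_{ki}\leftarrow d^{-1/2}\sum_{j\in\pa(k),\,j\not\sim i}\sigma_{kj}R^{(2)}_{ij}$ if $i\in\pa(k)$, and $Z_{ki}\leftarrow0$ otherwise
\STATE $z_k\leftarrow\big(d^{-1/2}\sum_{i\in\pa(k)}\sigma_{ki}Z_{ki}\big)^{1/2}$ and $V^0_{ki}\leftarrow Z_{ki}/z_k$
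\STATE $D^0_i\leftarrow(1-|V^0_{\cdot i}|_2^2)^{1/2}$ and $A^0\leftarrow D^0-V^0$
\STATE {\bf Step 3.} $\mathcal C\leftarrow\{Y:\ Y_{ki}=0\text{ for }i\notin F_k,\ \|Y-A^0\|\le\sqrt\xi\}$
\STATE {\bf output:} the graph, and the minimizer $\hat A$ of $f(Y)=|Y^\top Y-R^{(2)}|_F^2$ over $\mathcal C$
\end{algorithmic}
\end{algorithm}

\section{Finite sample case}

Assume that $N\ge4n$ is even and put $m=N/2-n+1\ge N/4$. Split the sample into two halves. For $h=1,2$ let $\Theta^{(h)}=m(\sum XX^\top)^{-1}$, where the sum runs over half $h$. We rescale both matrices by the diagonal of the first:
\[R^{(h)}=\diag(\Theta^{(1)})^{-1/2}\,\Theta^{(h)}\diag(\Theta^{(1)})^{-1/2}.\]
Procedure~\ref{proc:sparse} receives $\hat R=R^{(1)}$, and procedure~\ref{proc:dense} receives both. We obtain $\hat W$ and $\hat\omega$ by inserting $\hat A$ and $\Theta^{(1)}$ in \eqref{eq:back}.

The vector $A\diag(\Theta)^{1/2}X=\Omega^{-1/2}\eta$ is standard Gaussian. Hence
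\begin{equation}\label{eq:rep}R^{(h)}=\Lambda A^\top(I+K_h)A\Lambda,\qquad\Lambda_j=\big(A_{\cdot j}^\top(I+K_1)A_{\cdot j}\big)^{-1/2},\end{equation}
where $\Lambda$ is diagonal and $I+K_h$ is $m$ times the inverse of a standard Wishart matrix with $N/2$ degrees of freedom. The matrices $A,K_1,K_2$ are independent. In the analysis we take \eqref{eq:rep} as the definition of $R^{(h)}$, which makes sense for singular $A$ too. Put
\[\nu=\sqrt{\log n/N}.\]
Since the columns of $A$ are unit vectors, lemma~\ref{lem:wishart} gives
\begin{equation}\label{eq:entry}|\Lambda-I|_\infty\prec\nu,\qquad|R^{(h)}-R|_\infty\prec\nu.\end{equation}
The population setting is the case $K_1=K_2=0$ and $\nu=0$.

\section{Structure of the causal graph}

Each procedure needs a deterministic property of the graph. For nodes $i$ and $k$, let $o(i,k)$ be the number of $j\in F_k\setminus\{i\}$ such that $\{i,j\}\subset F_l$ for some $l\ne k$.

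\begin{condition}[$\FO(d,\rho)$]
The graph satisfies the \emph{family overlap condition} if
\begin{enumerate}
\item[(a)] $d/2\le|F_k|\le2d$ for all $k$, and each node lies in at most $2d$ families;
\item[(b)] $o(i,k)+1\le\rho|F_k|$ for all $i,k\in[n]$;
\item[(c)] every set $U$ with $d/2\le|U|\le2d$, at least half of whose pairs are covered, meets some family in more than $4\rho d$ nodes.
\end{enumerate}
\end{condition}

\begin{condition}[$\CD(d,\gamma)$]
The graph satisfies the \emph{codegree condition} if $|\pa(k)|\ge d/\kappa$ and $|\nb(k)|\le\kappa d$ for all $k$, and $|\nb(i)\cap\nb(j)|+1\le\gamma d$ for all $i\ne j$.
\end{condition}

From now on
\[\gamma=\xi^2/\log^2n,\]
so the hypothesis of theorem~\ref{thm:dense} is $\CD(d,\gamma)$ with $c=\xi^2$. The constants hidden in $\lesssim$ and $\prec$ never depend on $\xi\in(0,1)$, which is chosen last.

\begin{theorem}\label{thm:graph}
Let $G\sim\DG(n,d)$ and fix $0<\varepsilon<1/4$. With probability $1-o(1)$,
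\begin{enumerate}
\item[(i)] $G$ satisfies $\FO(d,d^{-\varepsilon/2})$ if $C\log n\le d\le n^{1/2-\varepsilon}$;
\item[(ii)] $G$ satisfies $\CD(d,\gamma)$ if $n^{1/3}\le d\le\gamma n/16$.
\end{enumerate}
\end{theorem}

In the next three lemmas $G$ satisfies $\CD(d,\gamma)$ and $W\sim\RS(G,d)$. Then $D$ and the magnitudes $|V_{ki}|$ are deterministic, and
\begin{equation}\label{eq:sizes}D_i\asymp1,\qquad|V_{ki}|\asymp d^{-1/2}\ \text{ for }i\in\pa(k),\qquad|v_k|_2\asymp1,\qquad1/d\le\gamma.\end{equation}

\begin{lemma}\label{lem:basic}
We have $d\lesssim\gamma n$ and $\|V\|\prec1$. For $i\neq k$,
\[|(V^\top V)_{ik}|\prec\xi/\sqrt d,\qquad\big\|V\big((\ch(i)\setminus\{k\})\times(\nb(k)\setminus\{i\})\big)\big\|\prec\sqrt{\gamma\log n}.\]
\end{lemma}

\begin{lemma}\label{lem:start}
Let $Z^*$ be the matrix $Z$ of step 2, computed from $R$ with the true edges and signs, and let $\ell_k=|v_k|_1/\sqrt d$. Then $\|Z^*-\diag(\ell)V\|\prec\xi$.
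\end{lemma}

The last lemma says that the rotations which leave $A^\top A$ unchanged are far from preserving the support of $A$.

\begin{lemma}\label{lem:inject}
If $\xi$ is small enough, then with probability at least $1-n^{-2}$ every matrix $H$ with $H_{ki}=0$ for $i\notin F_k$ satisfies
\[|H|_F\lesssim|A^\top H+H^\top A|_F.\]
\end{lemma}

Theorem~\ref{thm:graph} and the three lemmas are proven in appendix~\ref{app:structure}.

\section{Proof of recovery}\label{sec:recovery}

We begin with procedure~\ref{proc:sparse}, whose analysis is deterministic. Let $\mu$ be the minimum of $|A_{ki}A_{kj}|$ over $k$ and distinct $i,j\in F_k$.

\begin{theorem}\label{thm:families}
Let $G$ satisfy $\FO(d,\rho)$, where $\rho\le1/8$, $t\rho\le1/2$ and $8d^3\rho^t<1$. Suppose that $|\hat R-R|_\infty\le\alpha\mu\le\theta\le\mu/2$ with $\alpha\le1/10$. Then procedure~\ref{proc:sparse} finds the rows of $A$ up to order and sign, with relative error $O(\alpha)$ in each entry, in $n^{O(1)}(4d^2)^t$ operations.
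\end{theorem}

\begin{proof}
The graph $\Gamma$ contains all clean pairs and only covered pairs. By (a) its degrees are at most $4d^2$, which gives the running time. By (b), a node of $F_k$ forms a clean pair with all but at most $\rho|F_k|$ nodes of $F_k$, and a node outside $F_k$ is adjacent to at most $\rho|F_k|$ of them. So the families are distinct, and each is a $\rho$-cluster.

\paragraph{Every cluster is a family.}
Let $U$ be a $\rho$-cluster. By (c) some family $F$ has $|U\cap F|>4\rho d$. A node of $U\setminus F$ would be adjacent to at least $|U\cap F|-\rho|U|>2\rho d\ge\rho|F|$ nodes of $F$, which is impossible because $F$ is a cluster. Hence $U\subset F$. Exchanging the roles of the two sets gives $U=F$.

\paragraph{Every family is found.}
Draw $t$ independent uniform nodes from a family $F$, and let $L$ be their set of common neighbors. At most $8d^3$ nodes outside $F$ have a neighbor in $F$, and each of them lies in $L$ with probability at most $\rho^t$. So some tuple has $L\subset F$. For every tuple, $|L\cap F|\ge(1-t\rho)|F|\ge|F|/2$. When $L\subset F$, a node of $F$ is therefore adjacent to at least $(1-2\rho)|L|$ nodes of $L$, and any other node to at most $2\rho|L|$. This tuple gives $U=F$.

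\paragraph{The entries are correct.}
Let $U=F_k$. On a clean pair, $\hat R_{ij}$ equals $A_{ki}A_{kj}$ up to relative error $\alpha$. For at least a fraction $1-3\rho>1/2$ of the choices of $(j,l)$, all three pairs among $u,j,l$ are clean. The first median is thus $(1+O(\alpha))A_{ku}^2$. For at least a fraction $1-2\rho$ of the choices of $j$, both $\{i,j\}$ and $\{u,j\}$ are clean. The second median is thus $(1+O(\alpha))A_{ki}/A_{ku}$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:sparse}]
Apply theorems~\ref{thm:graph}(i) and~\ref{thm:families} with $\rho=d^{-\varepsilon/2}$, $t=\lceil7/\varepsilon\rceil$ and $\alpha=\theta=0$. This gives the rows of $A$, and hence those of $A\diag(\Theta)^{1/2}=\Omega^{-1/2}(I-B)$. For a permutation $\pi$,
\[\prod_k|A_{k\pi(k)}|=\prod_kD_k\prod_{k:\,\pi(k)\ne k}|W_{k\pi(k)}|.\]
Unless $\pi$ is the identity, the last factor is zero or a nonempty product of cycle gains. If all gains are less than one, the true order is the unique maximizer.
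\end{proof}

We turn to procedure~\ref{proc:dense}. The two factors in \eqref{eq:heuristic} are dependent, and one of them has passed through a threshold. What makes the analysis possible is that the thresholded factor does not involve the signs of the edges leaving $i$.

\begin{theorem}\label{thm:orient}
Let $G$ satisfy $\CD(d,\gamma)$ with $\xi$ small enough, let $W\sim\RS(G,d)$, and let $N\ge4n$. With probability at least $1-n^{-2}$, for all $k\ne i$,
\[\big|T_{ki}+D_k|v_k|_2^2V_{ki}\big|\lesssim\sqrt\xi\,|V_{ki}|+\xi/\sqrt d.\]
\end{theorem}

\begin{proof}
Since $d\lesssim\gamma n$, we have $\nu\lesssim\xi/\sqrt d$. By \eqref{eq:R}, \eqref{eq:entry} and lemma~\ref{lem:basic},
\begin{equation}\label{eq:RS}|R^{(1)}_{kj}-S_{kj}|\prec\xi/\sqrt d\qquad(j\ne k).\end{equation}
Fix $k\ne i$ and define $s\in\R^n$ by
\[s_j=\Lambda_j\soft_\tau(R^{(1)}_{kj})\ \text{ for }j\in\nb(k)\setminus\{i\},\qquad s_j=0\ \text{ otherwise}.\]
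Then $|s_j-S_{kj}|\prec\tau$ on $\nb(k)\setminus\{i\}$, so $|s|_\infty\prec d^{-1/2}$ and $|s|_2\prec1$. If $\xi$ is small, then by \eqref{eq:RS}, with probability at least $1-n^{-3}$, all entries $R^{(1)}_{kj}$ with $j\not\sim k$ are below the threshold. On this event
\[T_{ki}=\Lambda_iA_{\cdot i}^\top(I+K_2)As.\]
The matrix $K_2$ is independent of $(A,s)$, so $|A_{\cdot i}^\top K_2As|\prec\nu$. Using $s_i=s_k=0$, we split the main part as
\begin{equation}\label{eq:three}A_{\cdot i}^\top As=V_{ki}\langle v_k,s\rangle-\sum_{l\in\ch(i)\setminus\{k\}}V_{li}(As)_l-D_i\langle v_i,s\rangle.\end{equation}

\paragraph{First term.}
Replacing $s$ by the $k$th row of $S$ changes $\langle v_k,s\rangle$ by an amount $\prec|v_k|_1\tau+1/d\lesssim\sqrt\xi$. The result is $-D_k|v_k|_2^2-\sum_jD_jV_{kj}V_{jk}$. The last sum has $O(d)$ independent centered terms of size $O(1/d)$, so Hoeffding's inequality bounds it by a multiple of $\sqrt{\log n/d}\le\xi$. Thus
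\[\big|\langle v_k,s\rangle+D_k|v_k|_2^2\big|\prec\sqrt\xi.\]

\paragraph{Second term.}
By \eqref{eq:rep}, $s$ is a function of $K_1$ and the columns of $A$ other than the $i$th. So is $As$, because $s_i=0$. Let $w$ be the restriction of $As=Ds-Vs$ to $\ch(i)\setminus\{k\}$. At most $\gamma d$ coordinates of $s$ in $\ch(i)$ are nonzero. Together with the last bound of lemma~\ref{lem:basic}, this gives $|w|_2\prec\sqrt{\gamma\log n}$. Now condition on everything except the signs in column $i$. By Hoeffding's inequality,
\[\Big|\sum_{l\in\ch(i)\setminus\{k\}}V_{li}w_l\Big|\prec\sqrt{\frac{\log n}d}\,\sqrt{\gamma\log n}=\frac\xi{\sqrt d}.\]

\paragraph{Third term.}
Let $A'=A+e_iv_i^\top$, which is $A$ with the off-diagonal part of row $i$ erased. Define $s'$ like $s$, with $A'$ in place of $A$ throughout \eqref{eq:rep}. Then $s'$ is independent of $v_i$. For $j,l\ne i$, the $(j,l)$ entries of $A'^\top(I+K_1)A'$ and $A^\top(I+K_1)A$ differ by
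\[V_{ij}\big((I+K_1)A\big)_{il}+V_{il}\big((I+K_1)A\big)_{ij}+V_{ij}V_{il}(I+K_1)_{ii}.\]
Since $|((I+K_1)A)_{il}|\prec d^{-1/2}+\nu\lesssim d^{-1/2}$, this is $\prec1/d$ in absolute value. The diagonal entries are close to one and $\soft_\tau$ is Lipschitz, so $|s-s'|_\infty\prec1/d$. The supports $\pa(i)$ and $\nb(k)$ share at most $\gamma d$ nodes. Hence
\[|\langle v_i,s-s'\rangle|\prec\gamma/\sqrt d,\qquad|\langle v_i,s'\rangle|\prec\sqrt{\gamma\log n/d},\]
where the second bound is Hoeffding's inequality given $s'$. Both are at most $\xi/\sqrt d$.

Insert the three bounds in \eqref{eq:three}, use $|\Lambda_i-1|\prec\nu$, and take a union bound over $k$ and $i$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:dense}]
Take $\xi$ small. By theorem~\ref{thm:orient} and \eqref{eq:sizes}, we have $|T_{ki}|\lesssim\xi/\sqrt d$ if $i\notin\pa(k)$. If $i\in\pa(k)$, then $|T_{ki}|\asymp d^{-1/2}$ and $T_{ki}$ has the sign of $-V_{ki}$. The threshold $\tau=\sqrt{\xi/d}$ separates the two cases, so step 1 finds the edges and signs. It needs a constant number of matrix products and inversions. This proves (i).

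For (ii) and (iii) we may analyze steps 2 and 3 with the true edges and signs. Assume $N\ge\xi^{-2}(n+d^2\log n)$ and write
\[E=R^{(2)}-R=(\Lambda R\Lambda-R)+\Lambda A^\top K_2A\Lambda.\]
We have $\|A\|\prec1$, so the first summand has operator norm $\prec\nu$. In the second, $K_2$ is independent of $A\Lambda$. By lemma~\ref{lem:wishart}, for unit vectors $x,y$ that depend only on $A$,
\begin{equation}\label{eq:E}|x^\top Ey|\prec\nu,\qquad\|E\|\prec\sqrt{n/N}\le\xi.\end{equation}

\paragraph{The starting point.}
By \eqref{eq:E}, $|Z-Z^*|_\infty\prec\nu$. This matrix has $O(d)$ nonzero entries in each row and column, so $\|Z-Z^*\|\prec d\nu\le\xi$. Lemma~\ref{lem:start} gives $\|Z-\diag(\ell)V\|\prec\xi$. Pairing row $k$ with the vector $(\sigma_{ki}/\sqrt d)_{i\in\pa(k)}$ yields $|z_k^2-\ell_k^2|\prec\xi$. Now $\ell_k\asymp1$, $\|V\|\prec1$ and $D_i^2=1-|V_{\cdot i}|_2^2\asymp1$. Hence, with probability at least $1-n^{-2}$, step 2 is well defined and
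\[\|V^0-V\|+\|D^0-D\|\lesssim\xi.\]
For small $\xi$ it follows that $A\in\mathcal C$.

\paragraph{Convexity.}
Every $Y\in\mathcal C$ has $\|Y-A\|\le2\sqrt\xi$, and therefore $\|Y^\top Y-R^{(2)}\|\lesssim\sqrt\xi$. Let $H$ be as in lemma~\ref{lem:inject}. The second derivative of $f$ at $Y$ in direction $H$ is
\[2|Y^\top H+H^\top Y|_F^2+4\langle Y^\top Y-R^{(2)},H^\top H\rangle\ge\big(2(c_0-4\sqrt\xi)^2-C_0\sqrt\xi\big)|H|_F^2,\]
where $c_0,C_0>0$ depend only on $\kappa$. For small $\xi$ the right side is at least $c_0^2|H|_F^2$. So $f$ is strongly convex on $\mathcal C$. Within its linear span, $\mathcal C$ contains a Euclidean ball of radius $\sqrt\xi$ around $A^0$, and it has an efficient separation oracle. The ellipsoid method therefore finds $\hat A$ to accuracy $\delta$ in time polynomial in $n$ and $\log(1/\delta)$.

\paragraph{The error.}
We have $\nabla f(A)=-4AE$ and $f(\hat A)\le f(A)$. Strong convexity and \eqref{eq:E} give
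\[|\hat A-A|_F\lesssim\Big(\sum_k\sum_{i\in F_k}(a_k^\top Ee_i)^2\Big)^{1/2}\prec\sqrt{nd}\,\nu.\]
In particular $\hat A=A$ in the population setting. On $\mathcal C$ the operator norm is bounded and the diagonal is bounded away from zero. So the map $Y\mapsto I-Y\diag(Y)^{-1}$, which sends $A$ to $W$, is Lipschitz in Frobenius norm. With \eqref{eq:back} and \eqref{eq:entry} this gives the bounds on $\hat W$ and $\hat\omega$. The total failure probability is $O(n^{-2})$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:main}]
If $d\ge n^{1/3}$, combine theorems~\ref{thm:graph}(ii) and~\ref{thm:dense}. If $d<n^{1/3}$, apply theorem~\ref{thm:graph}(i) with $\varepsilon=1/6$, and run procedure~\ref{proc:sparse} with $\rho=d^{-1/12}$ and $t=42$. The degrees are $O(d)$, so $D_i\asymp1$ and $\mu\ge c_1/d$ for a constant $c_1$ depending only on $\kappa$. Take $\theta=c_1/(2d)$. Since $d\nu=o(1)$, \eqref{eq:entry} shows that with probability $1-o(1)$ theorem~\ref{thm:families} applies with $\alpha\lesssim d\nu$. In row $k$ of $A$ the diagonal entry is of order one and all others are $O(d^{-1/2})$. So the rows are placed in the true order and $G$ is recovered. By \eqref{eq:back}, every $\hat W_{ki}$ and $\hat\omega_i$ has relative error $O(d\nu)$. As $|W|_F\lesssim\sqrt n$, the total error is $O(d\sqrt n\,\nu)$, which is at most $\delta$ when $N\ge C\delta^{-2}n^2\log n$.
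\end{proof}

\section{Conclusion and future directions}

We have shown that typical linear models with feedback can be learned in polynomial time from Gaussian observations alone, including at densities where the graph implies no conditional independence. Three gaps remain. Our algorithm stops a factor $\log^2n$ short of the counting bound in proposition~\ref{prop:limits}. Above degree $n^{1/2-\varepsilon}$ we need random signs and comparable magnitudes, and we do not know whether arbitrary coefficients can be recovered efficiently there. Finally, we invert the sample covariance matrix and so need $N>n$. It would be interesting to know whether a number of samples nearly linear in $d$ suffices for well-conditioned models.

\appendix
\section{Proofs of structural properties}\label{app:structure}

\begin{proof}[Proof of theorem~\ref{thm:graph}]
For $d\ge C\log n$, Chernoff's bound shows that with probability $1-o(1)$ all in-degrees and out-degrees lie in $[d/2,3d/2]$. This gives the degree requirements of both conditions. The size of $\nb(i)\cap\nb(j)$ is dominated by $\Bin(n,4d^2/n^2)$, so with probability $1-o(1)$ it is at most $8d^2/n+O(\log n)$ for all pairs. In case (ii) this is at most $\gamma d/2+O(\log n)\le\gamma d-1$.

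It remains to check (b) and (c) in case (i), where $\rho=d^{-\varepsilon/2}$. Fix $i,k$ and let $J$ be the union of the families $F_l\ni i$ with $l\ne k$. This set is independent of $\pa(k)$, and $o(i,k)\le1+|\pa(k)\cap J|$. Under (a) we have $|J|\le4d^2$. Given any such $J$, and with $b=\rho d/4\to\infty$,
\[\prob(|\pa(k)\cap J|\ge b)\le\Big(\frac{4ed^3}{nb}\Big)^b=\Big(\frac{16e\,d^{2+\varepsilon/2}}n\Big)^b\le n^{-\varepsilon b}.\]
A union bound over $i,k$ gives $o(i,k)+1\le b+2\le\rho d/2$, which implies (b).

For (c), fix $U$ with $d/2\le|U|\le2d$ and put $h=4\rho d$. Let $x_k=|\pa(k)\cap U|$ and $Y_k=\binom{x_k}2\mathbf 1\{x_k\le h\}$. The $Y_k$ are independent. If $U$ meets every family in at most $h$ nodes, then the number of its covered pairs is at most
\[\sum_kY_k+\sum_{k\in U}x_k\le\sum_kY_k+2dh.\]
Half of the pairs of $U$ is at least $d^2/17$, and $dh=o(d^2)$. So $U$ can violate (c) only if $\sum_kY_k\ge d^2/20$.

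Let $\lambda=\varepsilon(\log n)/h$ and $y=2d^2n^{\varepsilon/2-1}=o(1)$. We have $\prob(x_k=x)\le(2d^2/n)^x/x!$, and $e^{\lambda\binom x2}\le n^{\varepsilon x/2}$ for $x\le h$. Using $e^z-1\le ze^z$,
\[\E e^{\lambda Y_k}-1\le\lambda\sum_{x\ge2}\binom x2\frac{y^x}{x!}\le\lambda y^2.\]
Since $ny^2\le4d^2n^{-\varepsilon}$, Markov's inequality gives
\[\prob\Big(\sum_kY_k\ge d^2/20\Big)\le e^{-\lambda d^2/40}=n^{-\varepsilon d^{1+\varepsilon/2}/160}.\]
There are at most $n^{2d+1}$ sets $U$, so a union bound proves (c).
\end{proof}

The remaining proofs use the inequalities collected in appendix~\ref{app:conc}.

\begin{proof}[Proof of lemma~\ref{lem:basic}]
Counting pairs of parents gives $\sum_k\binom{|\pa(k)|}2\le\binom n2\gamma d$, hence $d\lesssim\gamma n$. The rows and columns of $V$ have bounded norm, and its entries are $O(d^{-1/2})$ with $d\ge\log^2n$. So $\|V\|\prec1$ by theorem~\ref{thm:matrix}(c). The entry $(V^\top V)_{ik}$ is a sum of at most $\gamma d$ independent centered terms of size $O(1/d)$. Hoeffding's inequality bounds it by a multiple of $\sqrt{\gamma\log n/d}\le\xi/\sqrt d$.

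In the submatrix, row $l\neq k$ has at most $|\pa(l)\cap\nb(k)|\le\gamma d$ nonzero entries, and column $j\ne i$ has at most $|\ch(j)\cap\ch(i)|\le\gamma d$. It is thus a Rademacher series with variance parameter $O(\gamma)$, and theorem~\ref{thm:matrix}(a) applies.
\end{proof}

The next lemma controls the combined effect of many families on one small block.

\begin{lemma}\label{lem:mask}
Let $u_1,u_2,\ldots\in\R^n$ be finitely many vectors whose entries have fixed magnitudes and independent uniform signs. Suppose that $|u_l|_2^2\lesssim\gamma$ for each $l$ and $\sum_lu_l(i)^2\lesssim1$ for each $i$. Let $P$ be a fixed symmetric $0/1$ matrix with zero diagonal. Then
\[\Big\|\sum_lP\circ u_lu_l^\top\Big\|\prec\sqrt{\gamma\log n}.\]
\end{lemma}

\begin{proof}
The summands are independent and centered, with norm at most $|u_l|_2^2\lesssim\gamma$. The $(i,i')$ entry of $(P\circ u_lu_l^\top)^2$ is $u_l(i)u_l(i')\sum_jP_{ij}P_{ji'}u_l(j)^2$. Its expectation vanishes for $i\ne i'$ and is at most $u_l(i)^2|u_l|_2^2$ for $i=i'$. The variance parameter is therefore $O(\gamma)$. Theorem~\ref{thm:matrix}(b) gives the bound $\sqrt{\gamma\log n}+\gamma\log n$, and $\gamma\log n\le1$.
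\end{proof}

We also use decoupling by a random partition. Let $\mathcal I$ be a uniform subset of $[n]$, independent of $V$. If $M=\sum_{k\ne l}M_{k,l}$ is a sum of matrices, then
\begin{equation}\label{eq:decouple}M=4\,\E_{\mathcal I}M^{\mathcal I},\qquad M^{\mathcal I}=\sum_{k\in\mathcal I,\,l\notin\mathcal I}M_{k,l}.\end{equation}
Suppose that $\|M^{\mathcal I}\|\le n^{O(1)}$ always, and that $\|M^{\mathcal I}\|\prec\xi$ uniformly over fixed $\mathcal I$. Then $\|M\|\prec\xi$. Indeed, if each $\mathcal I$ has $\|M^{\mathcal I}\|>C\xi$ with probability at most $n^{-2r}$, then by Markov's inequality such sets form a fraction at most $n^{-r}$ with probability at least $1-n^{-r}$. For large $r$ their contribution to \eqref{eq:decouple} is negligible.

\begin{proof}[Proof of lemma~\ref{lem:start}]
For $i\not\sim j$ we have $R_{ij}=\sum_lV_{li}V_{lj}$. Separating the term $l=k$ gives $Z^*=\diag(\ell)V-M_0+M$, where for $i\in\pa(k)$
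\begin{align*}
(M_0)_{ki}&=\frac{V_{ki}}{\sqrt d}\sum_{j\in\nb(i)\cup\{i\}}|V_{kj}|,&
M_{ki}&=\frac1{\sqrt d}\sum_{l\ne k}\ \sum_{j\in\pa(k),\,j\not\sim i}\sigma_{kj}V_{li}V_{lj},
\end{align*}
and all other entries vanish. The entries of $M_0$ have independent signs and fixed magnitudes $O(\gamma/\sqrt d)$. By theorem~\ref{thm:matrix}(a), $\|M_0\|\prec\gamma\sqrt{\log n}\le\xi$.

For $M$ we use \eqref{eq:decouple}. Fix $\mathcal I$. For $k\in\mathcal I$, let $Q_k$ be the symmetric matrix with entries $\sum_{l\notin\mathcal I}V_{li}V_{lj}$ for $i,j\in\pa(k)$ with $i\not\sim j$, and zero elsewhere. Apply lemma~\ref{lem:mask} to the restrictions of the rows $v_l$, $l\notin\mathcal I$, to $\pa(k)$. It gives $q:=\max_k\|Q_k\|\prec\sqrt{\gamma\log n}$. Given the rows of $V$ outside $\mathcal I$,
\[M^{\mathcal I}=\frac1{\sqrt d}\sum_{k\in\mathcal I}\sum_{j\in\pa(k)}\sigma_{kj}\,e_k(Q_ke_j)^\top\]
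is a Rademacher series. Its variance parameter is the larger of $\max_k|Q_k|_F^2/d$ and $\|\sum_kQ_k^2\|/d$. The first is $O(q^2)$ because $Q_k$ has rank $O(d)$. For the second, $Q_k^2$ is at most $q^2$ times the coordinate projection onto $\pa(k)$, and each node is a parent of $O(d)$ nodes. So it is also $O(q^2)$. Hence $\|M^{\mathcal I}\|\prec\sqrt{\gamma}\log n=\xi$.
\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:inject}]
Write $H=\diag(H)-\Delta$, so that row $\Delta_k$ is supported on $\pa(k)$, and let $\Phi=A^\top H+H^\top A$. For $i\not\sim j$,
\[\Phi_{ij}=\sum_k(V_{ki}\Delta_{kj}+V_{kj}\Delta_{ki}).\]
Summing the squares over ordered pairs $i\not\sim j$ gives $|\Phi|_F^2\ge J_0+2J_1+2J_2$, where
\begin{gather*}
J_0=\sum_k\sum_{i\not\sim j}(V_{ki}\Delta_{kj}+V_{kj}\Delta_{ki})^2,\\
J_1=\sum_{i\not\sim j}\sum_{k\ne l}V_{ki}V_{li}\Delta_{kj}\Delta_{lj},\qquad
J_2=\sum_{i\not\sim j}\sum_{k\ne l}V_{ki}V_{lj}\Delta_{kj}\Delta_{li}.
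\end{gather*}

\paragraph{Bound on $J_0$.}
For fixed $k$, the sum over all pairs $(i,j)$ is $2|v_k|_2^2|\Delta_k|_2^2+2\langle v_k,\Delta_k\r\rangle^2$. The excluded pairs contribute at most
\[4\sum_{j\in\pa(k)}\Delta_{kj}^2\sum_{i\in\nb(j)\cup\{j\}}V_{ki}^2\lesssim\gamma|\Delta_k|_2^2.\]
Since $|v_k|_2\asymp1$, we get $|\Delta|_F^2\lesssim J_0$.

\paragraph{Bound on $J_1$.}
We have $J_1=\sum_j\Delta_{\cdot j}^\top Q'_j\Delta_{\cdot j}$, where $Q'_j$ is the off-diagonal part of $\sum_{i:\,i\not\sim j}u_iu_i^\top$ and $u_i$ is the restriction of $V_{\cdot i}$ to $\ch(j)$. Lemma~\ref{lem:mask} gives $\max_j\|Q'_j\|\prec\xi$. Hence $\sup_\Delta|J_1|/|\Delta|_F^2\prec\xi$.

\paragraph{Bound on $J_2$.}
View $\Delta$ as a vector indexed by the pairs $(k,j)$ with $j\in\pa(k)$. Then $J_2$ is the quadratic form of the matrix
\[M_{(k,j),(l,i)}=V_{ki}V_{lj}\mathbf 1\{k\ne l,\ i\not\sim j\}.\]
Use \eqref{eq:decouple} and fix $\mathcal I$. Given the rows of $V$ outside $\mathcal I$, we have a Rademacher series $M^{\mathcal I}=\sum_{k\in\mathcal I}\sum_{i\in\pa(k)}\sigma_{ki}Y_{ki}$. The matrix $Y_{ki}$ is supported on the rows $(k,\cdot)$ and the columns $(\cdot,i)$. On this block it equals $|V_{ki}|$ times the transpose of
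\[V\big((\ch(i)\setminus\mathcal I)\times\{j\in\pa(k):j\not\sim i\}\big).\]
This is part of the submatrix in lemma~\ref{lem:basic}, so $\|Y_{ki}\|^2\prec\gamma\log n/d$. The sum $\sum Y_{ki}Y_{ki}^\top$ is block diagonal with one block for each $k$, and $\sum Y_{ki}^\top Y_{ki}$ is block diagonal with one block for each $i$. Every block receives $O(d)$ terms. The variance parameter is therefore $\prec\gamma\log n$, which gives $\|M^{\mathcal I}\|\prec\xi$ and then $\|M\|\prec\xi$.

\medskip
For small $\xi$, the three bounds show that $|\Delta|_F\lesssim|\Phi|_F$ for all $H$, with probability at least $1-n^{-2}$. Finally, $\Phi_{ii}=2D_iH_{ii}+2\langle V_{\cdot i},\Delta_{\cdot i}\rangle$ with $D_i\asymp1$ and $|V_{\cdot i}|_2\le1$. Hence $|\diag(H)|_F\lesssim|\Phi|_F+|\Delta|_F\lesssim|\Phi|_F$.
\end{proof}

\section{Limits of identifiability}\label{app:limits}

\begin{proof}[Proof of proposition~\ref{prop:limits}]
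For (i), let $Y$ count the pairs $(i,k)$ with $\pa(i)=\emptyset$ and $\pa(k)=\{i\}$. Then $\E Y=(1+o(1))nde^{-2d}\to\infty$. The events for disjoint pairs are independent. The events for two overlapping pairs exclude each other unless they share the source $i$, and the expected number of such configurations is $O(nd^2e^{-3d})=O(\E Y)$. So $Y$ has variance $O(\E Y)$, and $Y\ge1$ with probability $1-o(1)$.

For such a pair, $(X_i,X_k)$ is a correlated Gaussian vector that is independent of all errors other than $\eta_i,\eta_k$. Take $X_k$ as a source and regress $X_i$ on it, leaving the other equations unchanged. This reverses the edge and preserves $\Sigma$. Neither node lies on a cycle in either model, so the gains are unchanged.

For (ii), with probability $1-o(1)$ the graph has more than $\binom n2$ edges. The polynomial map $(B,\Omega^{-1})\mapsto\Theta$ then has more than $\binom{n+1}2$ parameters and a target of dimension $\binom{n+1}2$. Its rank is locally constant outside a null set, and there its fibers have positive dimension by the constant rank theorem.
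\end{proof}

\section{Concentration inequalities}\label{app:conc}

Parts (a) and (b) of the next theorem are theorems 4.1.1 and 6.1.1 of~\cite{Tro}. Part (c) is corollary 3.12 of~\cite{BvH}, applied to the symmetric dilation.

\begin{theorem}\label{thm:matrix}
Let $Y=\sum_eY_e$ be a finite sum of independent centered $p\times p$ matrices, with variance parameter
\[v=\max\Big\{\Big\|\sum_e\E Y_eY_e^\top\Big\|,\Big\|\sum_e\E Y_e^\top Y_e\Big\|\Big\}.\]
\begin{enumerate}
\item[(a)] If $Y$ is a Rademacher series, meaning that each $Y_e$ is a fixed matrix times a uniform sign, then $\prob(\|Y\|\ge x)\le2p\exp(-x^2/2v)$.
\item[(b)] If $\|Y_e\|\le b$ for all $e$, then $\prob(\|Y\|\ge x)\le2p\exp\big(-\frac{x^2/2}{v+bx/3}\big)$.
\item[(c)] If $Y$ has independent, symmetrically distributed entries bounded by $b$, then $\prob(\|Y\|\ge C\sqrt v+x)\le2p\exp(-x^2/Cb^2)$ for a universal constant $C$.
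\end{enumerate}
\end{theorem}

In our applications $p\le n^2$, so part (a) gives $\|Y\|\prec\sqrt{v\log n}$.

\begin{lemma}\label{lem:wishart}
Let $N\ge4n$ and let $K$ be one of the matrices $K_h$ in \eqref{eq:rep}. For unit vectors $x,y$ independent of $K$ we have $|x^\top Ky|\prec\nu$. If $N\ge Cn$ for a large enough universal constant $C$, then also $\|K\|\prec\sqrt{n/N}$.
\end{lemma}

\begin{proof}
For a fixed unit vector $x$, the variable $x^\top(I+K)x$ is distributed as $m/\chi^2_m$ \cite[theorem 3.2.12]{Mui}. Since $m\ge N/4$, the chi-squared tail bound gives universal constants $c',C'$ with
\[\prob\big(|x^\top Kx|>C'\sqrt{u/N}\big)\le2e^{-u}\qquad\text{for }u\le c'N.\]
The first claim follows by polarization, taking $u$ to be a multiple of $\log n$. The second follows by taking $u=3n$ and a union bound over a $1/4$-net of the sphere with at most $9^n$ points.
\end{proof}

\end{document}
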